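\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algo}{thp}{lop}
\floatname{algo}{Algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{A Short Proof of Exact Recovery for Spectral Clustering\\ Based on Local Linear Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider data sampled near several smooth surfaces, and the higher-order spectral clustering method of Arias-Castro, Chen and Lerman (2011). Their main theorem says that this method recovers the clusters exactly, even when the surfaces are much closer together than pairwise spectral clustering allows. We give a short proof, with the same range of parameters and the same probability bound. It has two ingredients. A thin plate that meets two clusters has little mass, as one sees by following a single linear function across it. And the spectral embedding is nearly constant on each cluster, by the Cauchy--Schwarz inequality along a path. The proof needs no principal angles, eigengap estimate, Cheeger inequality or eigenvector perturbation theorem, and it gives a non-asymptotic statement.
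\end{abstract}

\section{Introduction}

Many data sets concentrate near a few surfaces of low dimension. Feature trajectories in motion segmentation and positions of galaxies in cosmology are familiar examples. Multi-manifold clustering is the task of deciding which points belong to the same surface. Methods built on pairwise distances, such as the spectral algorithm of Ng, Jordan and Weiss~\cite{NJW}, succeed when the gap between surfaces is large compared with the spacing of the sample~\cite{AC}. Arias-Castro, Chen and Lerman~\cite{ACL} showed that smoothness allows for much more. For noiseless data, their Higher-Order Spectral Clustering (HOSC) only needs a gap of about the square of that spacing. The purpose of this paper is to give a simpler proof of their result~\cite[Th.~1]{ACL}.

\subsection{Higher-Order Spectral Clustering (HOSC)}
\label{sec:hosc}

HOSC is a local relative of the multiway method analyzed by Chen and Lerman~\cite{CL}. We describe it for the kernel $\mathbf{1}_{\{|s|<1\}}$, which is the one in~\cite[Th.~1]{ACL}. Fix a dimension $d$, an order $m \ge d+2$ and scales $\eps, \eta > 0$. Call an ordered $m$-tuple of distinct points of $\R^D$ \emph{flat} if its diameter is less than $\eps$ and all its points are at distance less than $\eta$ from a common $d$-dimensional affine subspace. For data $x_1, \dots, x_N$, let
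\begin{equation} \label{eq:W}
W_{ij} = \#\{(i_1, \dots, i_{m-2}) : (x_i, x_j, x_{i_1}, \dots, x_{i_{m-2}}) \text{ is flat}\}.
\end{equation}
The matrix $W$ is then passed to the method of~\cite{NJW}; see Algorithm~\ref{algo}.

\begin{algo}[ht]
\caption{HOSC~\cite{ACL}}
\label{algo}
\begin{tabular}{p{5.6in}}
\textbf{Input:} points $x_1, \dots, x_N$; parameters $d, m, \eps, \eta$; number of clusters $K$.\\
\textbf{Output:} a partition of the points into $K$ groups.\\[.05in]
\textbf{1:} Form $W$ as in~\eqref{eq:W}, the degrees $D_i = \sum_j W_{ij}$, and $Z_{ij} = W_{ij}/\sqrt{D_i D_j}$.\\
\textbf{2:} Let the columns of $U \in \R^{N \times K}$ be orthonormal eigenvectors of $Z$ for its $K$ largest eigenvalues.\\
\textbf{3:} Scale the rows of $U$ to unit length, which gives $v_1, \dots, v_N \in \R^K$.\\
\textbf{4:} Group the points by running $K$-means on $v_1, \dots, v_N$.
\end{tabular}
\end{algo}

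In~\cite{ACL}, Step~4 is run from the near-orthogonal initialization of~\cite{NJW}. The first center is any of the $v_i$, and each further center is a $v_i$ whose largest absolute inner product with the earlier centers is as small as possible. Our proof covers this version, with any positive number of iterations, as well as exact minimization of the $K$-means objective.

\subsection{Generative Model}
\label{sec:model}

The model is that of~\cite{ACL}. Let $Q = (0,1)^D$, $1 \le d \le D-1$ and $\kappa \ge 1$. The surfaces $S_1, \dots, S_K \subset Q$ are compact, connected, $d$-dimensional $C^2$ submanifolds without boundary. (See Section~\ref{sec:faces} for surfaces that extend to the faces of $Q$.) Each has reach at least $1/\kappa$, meaning that any point at distance less than $1/\kappa$ from it has a unique nearest point on it~\cite{Fed}. They satisfy
\[
\dist(S_k, S_\ell) \ge \delta, \quad \forall k \ne \ell.
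\]
Given a jitter level $0 \le \tau < 1/\kappa$, the $k$th \emph{tube} is the connected set
\[
\Omega_k = \{x \in Q : \dist(x, S_k) < \tau\},
\]
with $\Omega_k = S_k$ when $\tau = 0$. Let $\Psi_k$ be the uniform distribution on $\Omega_k$. The cluster $\cX_k = \{x_i : i \in I_k\}$ consists of $N_k$ points drawn from $\Psi_k$, and all $N = \sum_k N_k$ draws are independent. The sizes satisfy $N_k \le \zeta N_\ell$ for all $k, \ell$, so that $N_k \ge N/(K\zeta)$. The algorithm is \emph{perfectly accurate} if it returns the partition $\cX_1, \dots, \cX_K$.

\subsection{Comparison of the Proofs}

\subsubsection{The Original Proof}

The proof in~\cite{ACL} compares $W$ with the matrix one would get under infinite separation. It verifies the four hypotheses of a perturbation theorem from~\cite{NJW,AC}, which requires bounds on individual weights and degrees, and an eigengap obtained from Cheeger's inequality. To bound the weights between clusters, it replaces the approximating subspace by one spanned by data points, bounds its largest principal angle with a tangent space from below, and estimates a volume in terms of the principal angles. In all it uses eight lemmas, five propositions and the perturbation theorem, and it refers to~\cite{AC} for the case $\eta \ge \eps$.

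\subsubsection{The Present Proof}

We keep the mechanism found in~\cite{ACL}. Nearby points of one cluster always form a flat tuple. A flat tuple that mixes clusters has far fewer choices for each of its $m$ entries, and this saving beats any fixed power of $N$, such as the cost of a union bound over subspaces. We replace the arguments on both the geometric and the spectral side.

On the geometric side, a flat tuple lies in a plate of radius about $\eps$ and thickness about $\eta$. Suppose the plate meets $\Omega_k$ and contains a point $y$ of another tube, and measure height along the normal from $S_k$ to $y$. The height varies a lot over the plate, but very little over the part of the plate that lies in $\Omega_k$. That part is therefore a narrow strip (Lemma~\ref{lem:plate}).

On the spectral side, we bound the error in every row of the embedding in terms of three numbers: the total weight, the total weight between clusters, and a weight threshold at which each cluster stays connected (Lemma~\ref{lem:spectral}). Crude counts of tuples suffice for all three.

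Besides linear algebra, the only results we quote are Chernoff's inequality and standard facts on manifolds of positive reach. No result of~\cite{ACL,AC,NJW} is assumed.

\subsubsection{Other Work}

The ideas behind Lemma~\ref{lem:spectral} are classical. Comparing the eigenvectors with the normalized indicators of the clusters is the usual relaxation of the normalized cut~\cite{SM,vL}. Bounding the variation of an eigenvector along a path goes back at least to Landau and Odlyzko~\cite{LO}, and Lyons and Oveis Gharan~\cite{LOG} make systematic use of the energy of the spectral embedding. The structure theorem of Peng, Sun and Zanetti~\cite{PSZ} has a related conclusion, in mean square and under an assumption on the $(K+1)$st eigenvalue.

Later work on multi-manifold clustering includes the local PCA method of Arias-Castro, Lerman and Zhang~\cite{ALZ}, and the angle-constrained graphs studied by Garc\'ia Trillos, He and Li~\cite{GHL} and by Chen and Li~\cite{ChLi}. These papers analyze other affinities, designed to resolve intersections. We know of no earlier proof of the theorem for HOSC other than the original.

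\subsection{Content}

Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:ext} records what else the argument gives. Appendix~\ref{sec:prelim} contains the lemmas and Appendix~\ref{sec:proof} the proof of the theorem.

\section{Theoretical Guarantees}
\label{sec:theory}

We write $a \vee b = \max(a,b)$ and $a \wedge b = \min(a,b)$.

\begin{theorem} \label{th:main}
In the model of Section~\ref{sec:model}, there is a constant $\rho_0 > 1$, depending only on $(d, D, K, \kappa, \zeta)$, with the following property. Suppose that, for some $\rho \ge \rho_0$,
\begin{gather}
\log N \ge m \ge \frac{\log N}{\sqrt{\log \rho}}, \label{eq:m} \\
\eps \ge \Big(\rho^2 \frac{\log N}{N}\Big)^{1/d} \vee \tau^{1-d/D} \Big(\rho^2 \frac{\log N}{N}\Big)^{1/D}, \label{eq:eps} \\
\eta \ge \eps \wedge (\tau + \rho \eps^2), \label{eq:eta} \\
\delta - 2\tau > \eps \wedge \rho\eta. \label{eq:delta}
\end{gather}
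Then HOSC is perfectly accurate with probability at least $1 - N^{-\rho}$.
\end{theorem}

Taking $\rho = \rho_N \to \infty$ gives~\cite[Th.~1]{ACL}, since $\rho_N \ge \rho_0$ for $N$ large. No restriction on the growth of $\rho_N$ is needed. The statement also covers a large constant $\rho$, a case announced in~\cite{ACL} in a remark. In that case, with $\tau = 0$ and with $\eps$ and $\eta$ at their lower bounds, a separation of order $(\log(N)/N)^{2/d}$ is enough.

\section{Extensions}
\label{sec:ext}

\subsection{When the Surfaces Extend to the Faces of the Cube}
\label{sec:faces}

In~\cite{ACL} the boundary of a surface is taken within $Q$, so one may also regard two horizontal segments crossing the unit square as surfaces without boundary. Our proof uses only that the surfaces are connected and satisfy (G1)--(G3) of Appendix~\ref{sec:geom}. It therefore applies unchanged to noncompact surfaces with these properties. The original proof relies on the same three properties; see Eq.~(6), the proof of Lemma~2 and the definition of the reach in~\cite{ACL}.

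\subsection{Other Extensions}

\begin{itemize}
\item \emph{Order of the affinity.} The lower bound in~\eqref{eq:m} is used only in the last inequality of~\eqref{eq:final}. It may be relaxed to $m \ge C \log(N)/\log \rho$, for a large enough constant $C$.
\item \emph{Sampling.} Uniformity is used only in Lemma~\ref{lem:ball}. As noted in~\cite{ACL}, one may allow densities with respect to $\Psi_k$ that lie between two positive constants, on which $\rho_0$ then depends.
\end{itemize}

\appendix

\section{Preliminaries}
\label{sec:prelim}

Constants are positive and depend only on $(d, D, K, \kappa, \zeta)$; in particular, they never depend on $\rho$. We write $a \prec b$, or $b \succ a$, if $a \le Cb$ for a constant $C$, and $a \asymp b$ if $a \prec b \prec a$. The open ball with center $x$ and radius $r$ is $B(x,r)$. When $\tau = 0$, we read $1 \wedge (r/\tau)$ as $1$.

An $r$-net of a set is a subset that comes within distance $r$ of each of its points. A subset of $\R^p$ of diameter $\prec 1$ has an $r$-net of size $\prec r^{-p}$ when $r \prec 1$ and $p$ is a constant: take a maximal $r$-separated subset and compare volumes.

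\subsection{Large Deviations Bounds}

We use Chernoff's inequality in the form of~\cite[Ths.~4.4 and 4.5]{MU}. If $X$ is a sum of independent Bernoulli variables and $\mu = \mathbb{E}X$, then
\begin{equation} \label{eq:chernoff}
\mathbb{P}(X \le \mu/2) \le e^{-\mu/8}, \qquad \mathbb{P}(X \ge a) \le 2^{-a} \quad \text{for all } a \ge 6\mu.
\end{equation}

\subsection{Some Geometrical Results}
\label{sec:geom}

Let $S$ be one of the surfaces, with tube $\Omega$ and distribution $\Psi$. Let $\sigma$ be the $d$-dimensional volume on $S$, and $T_s$ the affine tangent space at $s \in S$. We use three standard facts.
\begin{itemize}
\item[(G1)] $\sigma(B(x,r)) \prec r^d$ for $x \in \R^D$ and $r > 0$, while $\sigma(B(s,r)) \succ r^d$ for $s \in S$ and $0 < r \le \sqrt{D}$. In particular, $\sigma(S) \asymp 1$.
\item[(G2)] $\dist(s', T_s) \le (\kappa/2) \|s' - s\|^2$ for $s, s' \in S$.
\item[(G3)] Any $y \in Q$ with $\dist(y,S) < 1/\kappa$ has a nearest point $s \in S$, and $y - s$ is orthogonal to $T_s$.
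\end{itemize}
For balls centered on $S$ of radius at most $1/(4\kappa)$, (G1) is in~\cite[Lem.~B.7 and its proof]{AL}. The other cases follow by recentering, by monotonicity, and by covering $Q$ with a bounded number of small balls. Fact (G2) is~\cite[Th.~4.18]{Fed}. The orthogonality in (G3) is the first-order condition for a minimum on a manifold without boundary.

Suppose that $\rho > 50\kappa$ and $\tau + \rho\eps^2 \le \eta \le \eps$. Every point of $\Omega$ is within $\tau \le \eps$ of a point of $S$, so (G2) gives
\begin{equation} \label{eq:tangent}
\dist(z, T_s) \le \tau + (\kappa/2)(10\eps)^2 < \eta \quad \text{for all } s \in S, \ z \in \Omega \text{ with } \|z - s\| \le 9\eps.
\end{equation}

We first transfer (G1) from the surface to the tube. This estimate is known~\cite[Lem.~1]{AC}, and we prove it for completeness.

\begin{lemma} \label{lem:ball}
Let $r > 0$.
\begin{itemize}
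\item[(a)] If $x \in \R^D$ and $r \ge \tau$, then $\Psi(B(x,r)) \prec r^d$.
\item[(b)] If $x \in \Omega$ and $r \le \sqrt{D}$, then $\Psi(B(x,r)) \succ r^d (1 \wedge (r/\tau))^{D-d}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\tau = 0$ this is (G1), so let $\tau > 0$. For $z \in \Omega$, (G1) gives $\sigma(B(z,\tau)) \prec \tau^d \prec \sigma(B(z,2\tau))$. Integrating over a measurable set $A \subset \Omega$ and using Fubini's theorem, we get
\begin{equation} \label{eq:fubini}
\int_S \vol(A \cap B(s,\tau)) \, d\sigma(s) \prec \tau^d \vol(A) \prec \int_S \vol(A \cap B(s,2\tau)) \, d\sigma(s).
\end{equation}
For $s \in S$, the set $Q_s = Q \cap B(s,\tau)$ is convex, lies in $\Omega$ and has volume $\asymp \tau^D$. Taking $A = \Omega$ in~\eqref{eq:fubini} therefore gives $\vol(\Omega) \asymp \tau^{D-d}$.

Now take $A = \Omega \cap B(x,r)$. In case (a), the last integrand in~\eqref{eq:fubini} vanishes for $s \notin B(x,3r)$, so $\vol(A) \prec r^d \tau^{D-d}$. In case (b), choose $s_0 \in S$ with $x \in Q_{s_0}$. If $r \ge 4\tau$, then $Q_s \subset A$ for all $s \in S \cap B(s_0, r/2)$, and~\eqref{eq:fubini} gives $\vol(A) \succ r^d \tau^{D-d}$. If $r < 4\tau$, then $A$ contains the image of $Q_{s_0}$ under the homothety with center $x$ and ratio $r/(4\tau)$, so $\vol(A) \succ r^D$. It remains to divide by $\vol(\Omega)$.
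\end{proof}

A \emph{plate} is a set of the form
\[
R(a,P) = \{z \in \R^D : \|z - a\| \le 2\eps, \ \|(I-P)(z-a)\| \le 4\eta\},
\]
where $a \in Q$ and $P$ is an orthogonal projection of rank $d$. Rounding $a$ and $P$ shows that a small, nonrandom family of plates accounts for all flat tuples.

\begin{lemma} \label{lem:net}
If $\eta \le \eps \le 1$, there is a family of $\prec \eta^{-D-D^2}$ plates such that every flat tuple in $Q$ is contained in one of them.
\end{lemma}

\begin{proof}
Let $a$ range over an $\eta$-net of $Q$, and $P$ over an $\eta$-net of the orthogonal projections of rank $d$, for the Frobenius norm on $\R^{D \times D}$. If $(z_1, \dots, z_m)$ is flat, there is such a projection $P_0$ with $\|(I-P_0)(z_j - z_1)\| \le 2\eta$ for all $j$. Choose $a$ and $P$ in the nets within $\eta$ of $z_1$ and $P_0$. Then $\|z_j - a\| \le \eps + \eta \le 2\eps$ and $\|(I-P)(z_j - a)\| \le 2\eta + \eta\eps + \eta \le 4\eta$.
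\end{proof}

The next lemma is the main geometric step.

\begin{lemma} \label{lem:plate}
Assume that $\rho > 50\kappa$ and
\begin{equation} \label{eq:thin}
\tau + \rho\eps^2 \le \eta, \qquad \rho\eta < \delta - 2\tau < \eps.
\end{equation}
If a plate $R = R(a,P)$ meets at least two tubes, then $\Psi_k(R) \prec \eps^d/\rho$ for every $k$.
\end{lemma}

\begin{proof}
Note that~\eqref{eq:thin} implies $\tau \le \eta < \eps/\rho$ and $\eps < \rho^{-2}$. We may assume that there is a point $x \in R \cap \Omega_k$. Pick $y \in R \cap \Omega_\ell$ with $\ell \ne k$. Then
\[
\rho\eta \le \delta - \tau \le \dist(y, S_k) \le \|y - x\| + \tau \le 5\eps < 1/\kappa.
\]
Let $s$ be the point of $S_k$ nearest to $y$. By (G3), the unit vector $u = (y-s)/\|y-s\|$ is orthogonal to $T_s$. Every $z \in R \cap \Omega_k$, including $x$, is within $9\eps$ of $s$, so that $|\ip{z-s}{u}| \le \eta$ by~\eqref{eq:tangent}. On the other hand, $\ip{y-s}{u} \ge \rho\eta$. Hence
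\[
|\ip{z-x}{u}| \le 2\eta \quad \forall z \in R \cap \Omega_k, \qquad \ip{y-x}{u} \ge (\rho - 1)\eta.
\]
Since $\|(I-P)(z-x)\| \le 8\eta$ for all $z \in R$, replacing $u$ by $q = Pu$ changes these inner products by at most $8\eta$. Thus
\[
|\ip{z-x}{q}| \le 10\eta \quad \forall z \in R \cap \Omega_k, \qquad 4\eps\|q\| \ge \ip{y-x}{q} \ge (\rho - 9)\eta \ge \rho\eta/2.
\]
So for $z \in R \cap \Omega_k$, the component of $z - x$ along $q$ has length at most $80\eps/\rho$. Its component in the kernel of $P$, which is orthogonal to $q$, has length at most $8\eta \le 8\eps/\rho$. Its component in the remaining $d-1$ directions has length at most $4\eps$. Therefore $R \cap \Omega_k$ is covered by $\prec \rho^{d-1}$ balls of radius $\eps/\rho \ge \tau$. By Lemma~\ref{lem:ball}(a), each has mass $\prec (\eps/\rho)^d$.
\end{proof}

\subsection{A Bound on the Spectral Embedding}

In this subsection, $W$ is any symmetric $N \times N$ matrix with nonnegative entries, and $I_1, \dots, I_K$ is any partition of $\{1, \dots, N\}$ into sets of size at least two. We define $D_i$, $Z$, $U$ and $v_i$ as in Algorithm~\ref{algo}. The total weight and the weight between clusters are
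\[
M = \sum_{i,j} W_{ij}, \qquad M_\times = \sum_k \sum_{i \in I_k} \sum_{j \notin I_k} W_{ij}.
\]

\begin{lemma} \label{lem:spectral}
Let $w > 0$ be such that, for each $k$, the graph on $I_k$ that joins $i$ and $j$ when $W_{ij} \ge w$ is connected. Suppose that
\[
t := \frac{\sqrt{N M M_\times}}{w} < \frac12.
\]
Then the $v_i$ are well defined, and there is an orthonormal basis $r_1, \dots, r_K$ of $\R^K$ such that $\|v_i - r_k\| \le 4t$ for all $k$ and all $i \in I_k$.
\end{lemma}

\begin{proof}
Every degree is at least $w$, so $M_k := \sum_{i \in I_k} D_i$ lies in $[w, M]$. The $N \times K$ matrix $E$ with entries $E_{ik} = \sqrt{D_i/M_k}\, \mathbf{1}_{\{i \in I_k\}}$ has orthonormal columns. Among all $N \times K$ matrices $Y$ with orthonormal columns, $U$ minimizes $\tr(Y^T (I-Z) Y)$, by Ky Fan's principle~\cite{Fan}. Writing the $i$th row of $U$ as $\sqrt{D_i}\, f_i$, we get
\[
\sum_{i<j} W_{ij} \|f_i - f_j\|^2 = \tr(U^T (I-Z) U) \le \tr(E^T (I-Z) E) = \sum_k \frac{1}{M_k} \sum_{i \in I_k} \sum_{j \notin I_k} W_{ij} \le \frac{M_\times}{w}.
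\]
Any $i, j \in I_k$ are joined by a path of fewer than $N$ distinct edges, each of weight at least $w$. The Cauchy--Schwarz inequality along this path gives
\begin{equation} \label{eq:path}
\|f_i - f_j\|^2 \le \frac{N}{w} \cdot \frac{M_\times}{w} = \frac{t^2}{M}.
\end{equation}

Pick $j_k \in I_k$ for each $k$, and let $A$ be the $K \times K$ matrix whose $k$th row is $\sqrt{M_k}\, f_{j_k}$. For $i \in I_k$, the $i$th row of $U - EA$ is $\sqrt{D_i}\,(f_i - f_{j_k})$. By~\eqref{eq:path}, the Frobenius norm of $U - EA$ is at most $t$. Since $U$ and $E$ preserve lengths, all singular values of $A$ lie in $[1-t, 1+t]$. Replacing them by $1$ in the singular value decomposition gives an orthogonal matrix within $t$ of $A$ in operator norm. Let $r_1, \dots, r_K$ be its rows. For $i \in I_k$,
\[
\|\sqrt{M_k}\, f_i - r_k\| \le \sqrt{M}\, \|f_i - f_{j_k}\| + \|\sqrt{M_k}\, f_{j_k} - r_k\| \le 2t < 1.
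\]
So $\sqrt{M_k}\, f_i$ is nonzero and its length is within $2t$ of $1$. Scaling it to unit length gives $v_i$ and moves it by at most $2t$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

We bound $w$, $M$ and $M_\times$, and then apply Lemma~\ref{lem:spectral}. We may assume $K \ge 2$. Throughout, $\rho > 50\kappa$, and ``for $\rho$ large'' means for $\rho$ above a constant; $\rho_0$ is chosen larger than the finitely many constants that arise. The data points are almost surely distinct.

Since $\log N \ge m \ge 3$, we have $N > 20$, so any constant is bounded by a constant power of $N$. By~\eqref{eq:eps}, $\eps \ge 1/N$ and
\[
n := N \eps^d (1 \wedge (\eps/\tau))^{D-d} \ge \rho^2 \log N.
\]
Also $\eps \le \sqrt{D}$. Indeed, if $\eta \ge \eps$, then $\eps < \delta \le \sqrt{D}$ by~\eqref{eq:delta}; and if $\eta < \eps$, then $\rho\eps^2 < \eps$ by~\eqref{eq:eta}.

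\medskip
\noindent\emph{Weights within a cluster.}
For each $k$, fix an $(\eps/8)$-net of $\Omega_k$ of size $\prec N^D$. By Lemma~\ref{lem:ball}(b), there is a constant $c \le 1$ such that, for each point $p$ of this net, the expected number of points of $\cX_k$ in $B(p, \eps/8)$ is at least $4cn$. By~\eqref{eq:chernoff}, the actual number is at least $2cn$, except with probability at most $e^{-cn/2} \le N^{-2\rho}$, for $\rho$ large. Assume that none of these exceptions occurs. Then
\begin{equation} \label{eq:dense}
\#(\cX_k \cap B(x, \eps/4)) \ge 2cn, \quad \forall x \in \Omega_k, \ \forall k.
\end{equation}
In particular, the open balls $B(x_i, \eps/4)$, $i \in I_k$, cover the connected set $\Omega_k$. So the graph on $I_k$ that joins $i \ne j$ when $\|x_i - x_j\| < \eps/2$ is connected.

Take an edge $\{i,j\}$ of this graph, and append to $(x_i, x_j)$ any $m-2$ other distinct points of $\cX_k \cap B(x_i, \eps/4)$. The resulting tuple has diameter less than $\eps$, and we claim that it is flat. If $\eta \ge \eps$, any $d$-dimensional affine subspace through $x_i$ shows this. If $\eta < \eps$, then $\tau + \rho\eps^2 \le \eta$ by~\eqref{eq:eta}, and we apply~\eqref{eq:tangent} at a point $s \in S_k$ within $\tau$ of $x_i$. For $\rho$ large we have $m \le \log N \le cn$, so~\eqref{eq:dense} gives $W_{ij} \ge (2cn - m)^{m-2} \ge (cn)^{m-2}$. Hence the connectivity hypothesis of Lemma~\ref{lem:spectral} holds with
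\[
w = (cn)^{m-2}.
\]

\medskip
\noindent\emph{Total weights.}
If $\delta - 2\tau \ge \eps$, no flat tuple meets two clusters. Then $M_\times = 0$ and $t = 0$, and we go directly to the conclusion below.

Otherwise, \eqref{eq:delta} gives $\rho\eta < \delta - 2\tau < \eps$, and then~\eqref{eq:eta} gives $\tau + \rho\eps^2 \le \eta$. So~\eqref{eq:thin} holds. In particular, $\tau \le \eta \le \eps \le 1$, $n = N\eps^d \le N$ and $\eta \ge N^{-2}$. The family of Lemma~\ref{lem:net} therefore has at most $N^{C_1}$ plates, for a constant $C_1$.

The expected number of data points in a plate $R$ is $\sum_k N_k \Psi_k(R)$. This is $\prec n$ by Lemma~\ref{lem:ball}(a), and it is $\prec n/\rho$ if $R$ meets two tubes, by Lemma~\ref{lem:plate}. By~\eqref{eq:chernoff}, there is a constant $C_2 \ge 3$ such that $R$ contains at most $C_2 n$ data points, and at most $C_2 n/\rho$ if it meets two tubes, except with probability at most $2^{-C_2 n/\rho} \le N^{-2\rho}$. Assume that no plate of the family is an exception.

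Now $M$ is the number of flat tuples of data points, and $M_\times$ is at most the number of those that meet two clusters. Each flat tuple lies in a plate of the family, and if the tuple meets two clusters, the plate meets two tubes. Hence
\[
M \le N^{C_1} (C_2 n)^m, \qquad M_\times \le N^{C_1} (C_2 n/\rho)^m.
\]
For $\rho \ge (C_2/c)^4$, it follows that
\begin{equation} \label{eq:final}
t^2 = \frac{N M M_\times}{w^2} \le N^{2C_1+1} (cn)^4 \Big(\frac{C_2^2}{c^2 \rho}\Big)^m \le N^{2C_1+5} \rho^{-m/2} \le N^{2C_1 + 5 - \frac12 \sqrt{\log \rho}},
\end{equation}
where the last step uses~\eqref{eq:m}. So $t \le N^{-2}$ for $\rho$ large.

\medskip
\noindent\emph{Conclusion.}
We have excluded at most $N^{C_3}$ events, for a constant $C_3$, each of probability at most $N^{-2\rho}$. For $\rho \ge C_3$, their union has probability at most $N^{-\rho}$. Outside it, Lemma~\ref{lem:spectral} provides orthonormal vectors $r_1, \dots, r_K$ with
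\[
\|v_i - r_k\| \le 4N^{-2} < 1/N < 1/20, \quad \forall i \in I_k, \ \forall k.
\]
Points in the same ball $B(r_k, 1/20)$ are less than $0.1$ apart, and points in two different such balls are more than $1$ apart. Moreover, $|\ip{v_i}{v_j}|$ is above $0.9$ within a cluster and below $0.1$ between clusters. The near-orthogonal initialization therefore places one center in each ball. Every $v_i$ is then assigned to the center in its own ball, and by convexity the updated centers stay in their balls. So every iteration returns the true partition.

The true partition is also the only minimizer of the $K$-means objective. Its within-group sum of squares is at most $N \cdot N^{-2} < 1/20$. Any other partition into at most $K$ groups puts rows from two clusters in one group, which costs more than $1/2$. \qed

\end{document}
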